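\documentclass[10pt]{article}
\usepackage{amssymb,amsthm,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\E}{\mathsf{E}}

\begin{document}

\title{\bf Almost total absorption of shallow water waves\\ by a symmetric floating solid moving vertically}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In two-dimensional linear wave theory, a symmetric solid which moves only vertically captures at most one half of the energy of an incident wave. This paper shows that for the nonlinear Saint-Venant equations the optimal constant is one, even for waves of arbitrarily small amplitude. Our solids have one or several rigidly connected hulls, placed close to the bottom and dimensioned according to the wave. In the inviscid case we construct, on any bounded portion of the channel, time periodic solutions whose incident wave approximates a small multiple of a prescribed zero mean profile and is almost totally absorbed. For a sinusoidal profile, three hulls oscillating at twice its frequency suffice. In the viscous case, on the whole line, one solid performing one fixed motion absorbs almost all the energy of each wave in an infinite dimensional family of long and low pulses. Finally, for a single hull and in the limit of small inviscid waves, the best efficiency over all waves lies between $1-3/(2\kappa+4)$ and $1-1/(2\kappa)$, where $\kappa$ is the allowed ratio between the extreme distances from the solid to the bottom.
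\end{abstract}

\tableofcontents

\section{Introduction}

This work deals with a system of PDEs and ODEs governing a solid which floats on shallow water and is driven by a vertical force. Such a system is a basic model of a heaving wave energy converter, the force being exerted by the power take-off device, see Falnes \cite{Fa}. The nonlinear equations originate in Lannes \cite{La} and, for a viscous fluid, in Maity, San Mart\'{\i}n, Takahashi and Tucsnak \cite{MSTT}. Control problems for their linearization have been treated by Su and Tucsnak \cite{ST}, who studied the waves which the solid can generate in a tank, and by Tucsnak and Xu \cite{TX}, who studied an infinite horizon LQR problem in an unbounded viscous fluid. We take up the question which motivates these problems: what fraction of the energy of an incident wave can the controller collect?

The answer of linear theory was found by Evans \cite{Ev}, Mei \cite{Me} and Newman \cite{Ne}: in two dimensions, a symmetric solid moving vertically collects at most one half. Indeed, a wave coming from one side is the sum of a symmetric and of an antisymmetric wave of equal energies, and the latter does not interact with the control. This argument applies, in particular, to the system in \cite{TX}. The usual remedies are an asymmetric shape, a reflecting wall or a second degree of freedom. We show that in the nonlinear model none of them is necessary.

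More precisely, we normalize gravity, the fluid density and the depth at rest to one. The solid has mass $M>0$ and consists of $N\geq1$ hulls with vertical walls, rigidly connected above the water. Their flat bottoms are all at distance $H(t)>0$ from the sea bottom. Their projections are disjoint compact intervals $\mathcal I_1,\dots,\mathcal I_N$, with union $\mathcal I$. We choose the origin so that $\min\mathcal I=0$ and we set $\mathcal E=\R\setminus\mathcal I$. The solid is \emph{symmetric} if $\mathcal I$ is invariant under a reflection. With $h$ the height of the fluid, $q$ its flux, $p$ the surface pressure, $\mu\geq0$ the viscosity and $u$ the control force, the equations are
\begin{align}
&\partial_t h+\partial_x q=0,\qquad \partial_t\Big(\frac qh\Big)+\partial_x\Pi=0 &&(x\in\R\setminus\partial\mathcal I),\label{A1}\\
&\Pi=h-1+\frac{q^2}{2h^2}+p-\frac{\mu}{h}\,\partial_xq &&(x\in\R\setminus\partial\mathcal I),\label{A2}\\
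&p(t,x)=0\quad(x\in\mathcal E),\qquad h(t,x)=H(t) &&(x\in\mathcal I),\label{A3}\\
&q(t,x^-)=q(t,x^+),\qquad \Pi(t,x^-)=\Pi(t,x^+) &&(x\in\partial\mathcal I),\label{A4}\\
&M\ddot H(t)=-M+\int_{\mathcal I}p(t,x)\dd x+u(t).\label{A5}
\end{align}
For $N=1$ this is the model of \cite{MSTT}, whose linearization is considered in \cite{TX}; for $\mu=0$ see also \cite[Section 2]{ST}. Solutions on $[0,T]$ are required to satisfy $\inf h>0$, $H\in H^2(0,T)$ and $u\in L^2(0,T)$. For $\mu>0$ we ask that
\[
h-1\in H^1((0,T);H^1(\mathcal E)),\qquad q\in H^1((0,T);L^2(\R))\cap L^2((0,T);H^2(\mathcal E)).
\]
For $\mu=0$ we ask that $h-1$ and $q$ be of class $C^1$ up to each side of the walls and, when the solution is considered on the whole line, compactly supported.

The waves travelling to the right and to the left in $\mathcal E$ are measured by the Riemann invariants
\[
R_\pm=\sqrt h-1\pm\frac{q}{2h}.
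\]
An inviscid wave with $R_-=0$ carries the energy flux $q\Pi=\mathcal P(R_+)$, where $\mathcal P(R)=R^2(1+\frac R2)^2(1+\frac{3R}4)$. The number $\max H/\min H$ is the \emph{stroke ratio}. We say that a solution is \emph{$\gamma$-small} if $|h-1|\leq\gamma$ on $\mathcal E$ and $|q/h|\leq\gamma$ everywhere, including under the solid.

Our first result concerns the permanent regime, in which the linear bound is usually stated.

\begin{theorem}\label{th1}
Let $\mu=0$, $\gamma\in(0,1)$, $L>1$, and let $f\in C^1(\R)$ be $2\pi$-periodic, nonzero and of zero mean. There exists $N$ such that, for every small enough $\e>0$, there are a symmetric solid with $N$ hulls and $\mathcal I\subset[0,\gamma]$, a control $u$ and a $\gamma$-small solution of \eqref{A1}--\eqref{A5} on $\R\times[-L,L]$, $2\pi$-periodic in time, with the following properties.
\begin{enumerate}
\item $R_-=0$ to the right of the solid, and $\|\e^{-1}R_+(\cdot,-L)-f\|_{C^1}<\gamma$.
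\item $H$ is $\pi$-periodic, with stroke ratio smaller than $1+\gamma$.
\item The energy collected in one period satisfies
\[
-\int_0^{2\pi}u\dot H\dd t>(1-\gamma)\int_0^{2\pi}\mathcal P(R_+(t,-L))\dd t .
\]
\end{enumerate}
If $f$ is a sum of $K$ sinusoids, then one can take $N=2K+1$, and the norm in the first assertion tends to zero with $\e$.
\end{theorem}

We next consider waves of finite energy on the whole line. A \emph{cycle} is a solution on $[0,T]$ such that $H(T)=H(0)$, $\dot H(0)=\dot H(T)=0$ and
\begin{equation}\label{init}
h(0,\cdot)=1+\zeta_0\ \text{ on }\mathcal E,\qquad q(0,\cdot)=2(1+\zeta_0)\big(\sqrt{1+\zeta_0}-1\big)\ \text{ on }\R,
\end{equation}
where the elevation $\zeta_0\neq0$ has compact support in $(-\infty,0]$. Thus the initial state is a wave with $R_-=0$, located to the left of the solid. The \emph{efficiency} of the cycle is $W/E_0$, where
\[
W=-\int_0^Tu\dot H\dd t,\qquad E_0=\frac12\int_{\mathcal E}\Big(\zeta_0^2+\frac{q^2}{h}(0,x)\Big)\dd x .
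\]
It never exceeds one, see \eqref{work}. For $A\geq1$, let $\mathcal G_A$ be the set of the functions $g\in C^2(\R)$ supported in $[-1,0]$ with $\|g\|_{C^2}\leq A$ and $\|g\|_{L^2}\geq1/A$. Our second result shows that the motion of the solid can be chosen without knowing the shape of the wave.

\begin{theorem}\label{th2}
Let $\mu>0$, $A\geq1$ and $\gamma\in(0,1)$. There exist a symmetric solid, numbers $\e,\lambda,T>0$ and a function $H\in C^\infty[0,T]$ with the following property. For every $g\in\mathcal G_A$ there is a $\gamma$-small cycle with elevation $\zeta_0(x)=\e g(x/\lambda)$, in which the solid performs the motion $H$, and whose efficiency is larger than $1-\gamma$.
\end{theorem}

Our third result is about the geometry of \cite{MSTT,TX}. In contrast with Theorem \ref{th1}, for a single hull and small inviscid waves the linear bound is recovered when the stroke ratio tends to one.

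\begin{theorem}\label{th3}
Let $N=1$ and $\kappa>1$.
\begin{enumerate}
\item For every $\mu\geq0$ and $\gamma>0$ there exist a solid and a $\gamma$-small cycle with stroke ratio at most $\kappa$ such that
\[
\frac W{E_0}>1-\frac{3}{2\kappa+4}-\gamma .
\]
\item There are absolute constants $\gamma_0,C>0$ such that, for $\mu=0$ and $\gamma\leq\gamma_0$, every $\gamma$-small cycle with stroke ratio at most $\kappa$ satisfies
\[
\frac W{E_0}\leq1-\frac1{2\kappa}+C\sqrt\gamma .
\]
\end{enumerate}
\end{theorem}

The three results rest on the same observation. The water passing under a hull has an inertia proportional to $1/H(t)$. The position of the solid is therefore also a multiplicative control, and in this role it acts on antisymmetric waves. Linearization suppresses this effect. We keep it at leading order by letting the clearance $H$ decrease with the amplitude of the wave.

Parametric effects in wave energy conversion have been investigated, for instance, by Guo and Ringwood \cite{GR} and by Giorgi \cite{Gi}; there they transfer energy from heave to other degrees of freedom. Total absorption of water waves by a dissipative resonator is obtained in Monsalve, Maurel, Petitjeans and Pagneux \cite{MMPP}. Two of the mechanisms we use are known in optics. The first is the attenuation of a wave by a one-sided cavity pumped at twice its frequency, see Yurke \cite{Yu} and, for time modulated absorbers, Hayran and Monticone \cite{HM} and Galiffi et al.\ \cite{Ga}. The second is the adiabatic slowing down of a pulse, see Yanik and Fan \cite{YF}. We know of no earlier result in which a symmetric rigid solid with only the vertical degree of freedom approaches total absorption.

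\begin{remark}\rm
These theorems are statements about the model \eqref{A1}--\eqref{A5}, which ignores bottom friction and flow separation. Both may matter for the small clearances that we use. The quantity $W$ is a net work, so that the actuator is supposed reversible and lossless, as in the linear bound. In Theorem \ref{th2} the number of hulls, the stroke ratio and $\lambda/\mu$ are large, and the force $u$ which maintains the motion $H$ depends on $g$. We do not discuss the stability of the solutions in Theorem \ref{th1}.
\end{remark}

The plan of the paper is the following. Section \ref{s2} collects three known results. In Section \ref{s3} we rescale the equations and introduce a limit system, whose solutions are lifted to the nonlinear problem in Section \ref{s4}. The main theorems are proved in Section \ref{s5}. The proofs of four technical lemmas are gathered in the Appendix.

\section{Some background on semigroups, hyperbolic systems and Jacobi matrices}\label{s2}

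We use the following case of the theorem of Arendt and Batty \cite{AB}.

\begin{proposition}\label{pAB}
Let $\mathbb T$ be a contraction semigroup on a Hilbert space, whose generator has no spectrum on $i\R$. Then $\mathbb T_tz\to0$ as $t\to\infty$ for every $z$, and hence uniformly for $z$ in compact sets.
\end{proposition}

In the next statement $x$ is the evolution variable, and $\mathbb K$ is either $\R$ or $\R/2\pi\mathbb Z$.

\begin{proposition}\label{pHyp}
Let $L>0$ and let $\mathsf D$ be a smooth map from a neighborhood of $0\in\R^2$ to the real diagonal $2\times2$ matrices. Assume that $\varphi_\e\to\varphi_0$ in $H^k(\mathbb K)$ as $\e\to0$, for every $k$. Then for small $\e\geq0$ the problem
\[
\partial_xr+\mathsf D(\e r)\,\partial_tr=0\quad(t\in\mathbb K,\ |x|\leq L),\qquad r(\cdot,0)=\varphi_\e,
\]
has a smooth solution $r_\e$, and $r_\e\to r_0$ in $C([-L,L];H^k(\mathbb K))$ for every $k$.
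\end{proposition}

This follows from the existence and continuation theorems for symmetric hyperbolic systems, see Majda \cite[Chapter 2]{Ma}. Indeed, the energy inequality reads here $\big|\frac{\rm d}{{\rm d}x}\|r\|_{H^k}\big|\leq C_k\e\|r\|_{H^2}\|r\|_{H^k}$ for $k\geq2$, and $r_\e-r_0$ solves a system with constant coefficients and a source of order $\e$.

Finally, we need the fact, going back to Stieltjes, that a chain of masses and springs can have any prescribed frequencies, see Gantmacher and Krein \cite{GK}. Given positive numbers $\alpha_j,k_j$, with $1\leq j\leq K$, let $\mathsf A={\rm diag}(\alpha_j)$. Let $\mathsf K$ be the symmetric tridiagonal matrix with $\mathsf K_{jj}=k_{j-1}+k_j$, where $k_0=0$, and $\mathsf K_{j,j+1}=-k_j$.

\begin{proposition}\label{pJac}
Given $0<n_1<\dots<n_K$, one can choose $\alpha_j,k_j>0$ and vectors $\psi^1,\dots,\psi^K\in\R^K$, with first component equal to one, such that $\mathsf K\psi^l=n_l^2\mathsf A\psi^l$ for every $l$.
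\end{proposition}

\begin{proof}
The orthonormal polynomials of the measure $\sum_l\delta_{n_l^2}$, taken with alternating signs, yield a symmetric tridiagonal matrix $\mathsf T$ with eigenvalues $n_l^2$ and $\mathsf T_{j,j+1}<0$. The Neumann series of $(c-(c-\mathsf T))^{-1}$, with $c$ large, shows that $b=\mathsf T^{-1}e_K$ has positive entries. Set $\mathsf B={\rm diag}(b_j)$, $\mathsf A=\mathsf B^2$ and $\mathsf K=\mathsf{BTB}$. The row sums of $\mathsf K$ are $0,\dots,0,b_K$, so that $\mathsf K$ has the required form. By the three term recurrence, no eigenvector has a vanishing first component.
\end{proof}

\section{Reduced form of the governing equations and limit system}\label{s3}

From \eqref{A1} and \eqref{A2} we obtain the energy identity
\begin{equation}\label{local}
\partial_t\Big(\frac{q^2}{2h}+\frac{(h-1)^2}2\Big)+\partial_x(q\Pi)=p\,\partial_xq-\frac\mu h(\partial_xq)^2 .
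\end{equation}
On $\mathcal I$ we have $\partial_xq=-\dot H$. By \eqref{A5}, the integral of $p\,\partial_xq$ over $(0,T)\times\mathcal I$ is therefore $\int_0^Tu\dot H\dd t$ whenever $(H,\dot H)$ takes the same value at $0$ and at $T$. In particular, every cycle satisfies
\begin{equation}\label{work}
W=E_0-\frac12\int_{\mathcal E}(h-1)^2(T,x)\dd x-\frac12\int_\R\frac{q^2}h(T,x)\dd x-\mu\int_0^T\!\!\int_\R\frac{(\partial_xq)^2}h\dd x\dd t .
\end{equation}

\begin{remark}\label{dil}\rm
Replacing $(t,x)$ by $(t/\lambda,x/\lambda)$ transforms a solution of \eqref{A1}--\eqref{A4} with viscosity $\mu$ into a solution, for the dilated solid, with viscosity $\lambda\mu$. The new control is defined by \eqref{A5}. All the terms on the right of \eqref{work} are multiplied by $\lambda$, so the efficiency is unchanged. The same holds for the stroke ratio and for $\gamma$-smallness.
\end{remark}

We now collapse each hull to a point. A \emph{design} consists of points $0=x_1<\dots<x_N$, numbers $\alpha_j>0$ and a smooth positive function $G(t)$. It is \emph{symmetric} if $x_j+x_{N+1-j}=x_N$ and $\alpha_j=\alpha_{N+1-j}$ for all $j$. It is \emph{closed on $[0,T]$} if $G$ equals the same constant near $0$ and near $T$. We set
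\[
\Omega=\R\setminus\{x_1,\dots,x_N\},\qquad m_j(t)=\frac{\alpha_j}{G(t)},\qquad [\varphi]_j=\varphi(x_j^+)-\varphi(x_j^-).
\]
Given $\e,\sigma>0$, the \emph{reduced system} for $z=(\zeta,w)$ is
\begin{align}
&\partial_t\zeta+\partial_xw=0,\qquad\partial_t\Big(\frac wh\Big)+\partial_xB=0&&(x\in\Omega),\label{R1}\\
&[w]_j=-\sigma\alpha_j\dot G,\qquad\frac{\rm d}{{\rm d}t}(m_jQ_j)+[B]_j=0&&(1\leq j\leq N),\label{R2}
\end{align}
where
\[
h=1+\e\zeta,\qquad B=\zeta+\frac{\e w^2}{2h^2}-\frac\mu h\partial_xw,\qquad Q_j(t)=\frac{w(t,x_j^+)+w(t,x_j^-)}2 .
\]

\begin{proposition}\label{pRec}
Let $z$ solve \eqref{R1}--\eqref{R2} and let $\delta=\sqrt{\sigma\e}$. Insert at each $x_j$ an interval $\mathcal I_j$ of length $\delta\alpha_j$, thus identifying $\Omega$ with $\mathcal E$. Then $H=\delta G$ and the functions $h=1+\e\zeta$, $q=\e w$ on $\mathcal E$ extend to a solution of \eqref{A1}--\eqref{A5} for some control $u$. On $\mathcal I$ we have
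\begin{equation}\label{vel}
|q/h|\leq\sqrt{\e/\sigma}\;\|w\|_{L^\infty}/\min G .
\end{equation}
A symmetric design gives a symmetric solid.
\end{proposition}

\begin{proof}
Extend $q$ continuously, as an affine function of $x$ on each $\mathcal I_j$. Its slope is $\e[w]_j/(\delta\alpha_j)=-\dot H$, and $\int_{\mathcal I_j}q/H\dd x=\e m_jQ_j$. Set $\Pi=\e B$ on $\mathcal E$, and define $\Pi$ on $\mathcal I_j$ by integrating the second equation in \eqref{A1} from the left endpoint. By the second equation in \eqref{R2}, $\Pi$ is continuous at the right endpoint too. Finally, define $p$ on $\mathcal I$ by \eqref{A2} and $u$ by \eqref{A5}. The last two assertions follow from the construction.
\end{proof}

Setting $\e=\mu=0$ and allowing $\sigma\geq0$, we obtain the \emph{limit system}
\begin{align}
&\partial_t\zeta+\partial_xw=0,\qquad\partial_tw+\partial_x\zeta=0&&(x\in\Omega),\label{L1}\\
&[w]_j=-\sigma\alpha_j\dot G,\qquad\frac{\rm d}{{\rm d}t}(m_jQ_j)+[\zeta]_j=0&&(1\leq j\leq N).\label{L2}
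\end{align}
Its energy is
\[
\E(t)=\frac12\int_\Omega(\zeta^2+w^2)\dd x+\frac12\sum_jm_jQ_j^2 .
\]
For $\sigma=0$ the system describes a string loaded with beads of variable masses, and
\begin{equation}\label{Edot}
\dot\E=-\frac12\sum_j\dot m_jQ_j^2=\frac{\dot G}{2G}\sum_jm_jQ_j^2 .
\end{equation}

\begin{proposition}\label{pLim}
Fix a design closed on $[0,T]$ and $A>0$. Let $\sigma\in[0,1]$, and let $g\in C^2(\R)$ be supported in $[-A,0]$, with $\|g\|_{C^2}\leq A$. Then \eqref{L1}--\eqref{L2} has a unique solution on $[0,T]$ with $\zeta(0)=w(0)=g$. It is of class $C^2$ up to each side of the points $x_j$ and it is affine in $\sigma$. Its $C^2$ norm and its support are bounded independently of $g$ and $\sigma$.
\end{proposition}

\begin{proof}
For $t\leq0$, extend $G$ as a constant and take $\zeta=w=g(x-t)$. The functions $\zeta\pm w$ travel with speeds $\pm1$. The waves arriving at $x_j$ are $a_j=\frac12(\zeta+w)(x_j^-)$ and $b_j=\frac12(\zeta-w)(x_j^+)$, and \eqref{L2} reads
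\[
\frac{\rm d}{{\rm d}t}(m_jQ_j)+2Q_j=2(a_j-b_j),\qquad w(x_j^\pm)=Q_j\mp\tfrac12\sigma\alpha_j\dot G .
\]
These equations determine the departing waves $a_j-w(x_j^-)$ and $b_j+w(x_j^+)$, which are as smooth as $a_j$ and $b_j$. We conclude in finitely many time steps, each shorter than the distances between the points $x_j$.
\end{proof}

\section{From the limit system to the nonlinear equations}\label{s4}

We begin with the viscous case. We shall need viscosities much smaller than the amplitude, so that the dependence on $\mu$ has to be tracked. We write $L^aL^b$ for $L^a((0,T);L^b(\Omega))$, $Q=(Q_j)_j$ and $Dz=(\partial_tz,\partial_xz,\mu\partial_x^2w)$. Let $Z_\mu$ be the Banach space of the pairs $z=(\zeta,w)$ with $\partial_t\zeta+\partial_xw=0$, $[w]_j=0$ for all $j$, and
\[
\|z\|_\mu:=\|z\|_{L^\infty L^2}+\|Q\|_{L^\infty}+\mu\|\partial_xz\|_{L^\infty L^2}+\sqrt\mu\,\big(\|Dz\|_{L^2L^2}+\|\dot Q\|_{L^2}\big)<\infty .
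\]
The following lemma is proved in Appendix A.

\begin{lemma}\label{lVisc}
Fix a design and $T>0$. For $\mu\in(0,1]$, $w_*\in H^1(\R)$, $F\in L^2L^2$ and $F_j\in L^2(0,T)$, there is a unique $z\in Z_\mu$ with $z(0)=(0,w_*)$ and
\begin{equation}\label{lin}
\partial_tw+\partial_x(\zeta-\mu\partial_xw)=F,\qquad\frac{\rm d}{{\rm d}t}(m_jQ_j)+[\zeta-\mu\partial_xw]_j=F_j .
\end{equation}
Moreover, $\|z\|_\mu\leq C\big(\|w_*\|_{H^1}+\|F\|_{L^2L^2}+\sum_j\|F_j\|_{L^2}\big)$, with $C$ independent of $\mu$.
\end{lemma}

\begin{proposition}\label{pVisc}
Fix a design closed on $[0,T]$ and $A>0$. There are $c,C>0$ with the following property. Let $g\neq0$ and $\sigma>0$ be as in Proposition \ref{pLim}, let $\E$ be the energy of the corresponding solution, and assume that
\[
0<\mu\leq c,\qquad0<\e\leq c\sqrt\mu .
\]
Then the reduced system has a solution with $\|z\|_{L^\infty}\leq C$ which gives, through Proposition \ref{pRec}, a cycle with $\zeta_0=\e g$ and
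\begin{equation}\label{Wapp}
\Big|\frac{E_0}{\e^2}-\|g\|_{L^2}^2\Big|+\Big|\frac W{\e^2}-\|g\|_{L^2}^2+\E(T)\Big|\leq C\Big(\e+\mu+\frac{\mu\sigma}\e\Big).
\end{equation}
\end{proposition}

\begin{proof}
We have $w/h=w+\e\mathcal N_1$ and $B=\zeta-\mu\partial_xw+\e\mathcal N_2$, where
\[
\mathcal N_1(z)=-\frac{\zeta w}h,\qquad\mathcal N_2(z)=\frac{w^2}{2h^2}+\frac{\mu\zeta\,\partial_xw}h .
\]
Let $z^0=(\zeta^0,w^0)$ be the solution from Proposition \ref{pLim}. Then $z=z^0+\tilde z$ solves our problem provided that $\tilde z\in Z_\mu$ solves \eqref{lin} with
\begin{equation}\label{src}
F=\mu\partial_x^2w^0-\e\big(\partial_t\mathcal N_1(z)+\partial_x\mathcal N_2(z)\big),\qquad F_j=\mu[\partial_xw^0]_j-\e[\mathcal N_2(z)]_j,
\end{equation}
and with $w_*=2\e^{-1}(1+\e g)(\sqrt{1+\e g}-1)-g$. Note that $\|w_*\|_{H^1}\leq C\e$.

To estimate the sources we use the auxiliary norm
\[
|z|_*=\|z\|_{L^\infty L^\infty}+\|Dz\|_{L^2L^2}+\sqrt\mu\,\|\partial_x\zeta\|_{L^\infty L^2}+\sqrt\mu\,\|\partial_xw\|_{L^2L^\infty}.
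\]
We have $|z^0|_*\leq C$. The inequality $\|\varphi\|_{L^\infty}^2\leq C\|\varphi\|_{L^2}\|\varphi\|_{H^1(\Omega)}$, applied to $\tilde z$ and to $\partial_x\tilde w$, gives
\begin{equation}\label{emb}
|\tilde z|_*\leq C\mu^{-1/2}\|\tilde z\|_\mu .
\end{equation}
On the ball $\|\tilde z\|_\mu\leq\sqrt\mu$ we thus have $|z|_*\leq C$ and, for $c$ small, $h\geq\frac12$.

The expression $\partial_t\mathcal N_1+\partial_x\mathcal N_2$ is a linear combination of the components of $Dz$ and of $\mu\,\partial_x\zeta\,\partial_xw$. Its coefficients are smooth functions of $z$, bounded together with their derivatives uniformly in $\e$. The traces of $\mathcal N_2$ are controlled by the first and the last term of $|z|_*$. Hence, on our ball, the map
\[
z\mapsto\big(\partial_t\mathcal N_1+\partial_x\mathcal N_2,\ ([\mathcal N_2]_j)_j\big)\in L^2L^2\times L^2(0,T)^N
\]
is bounded and Lipschitz with respect to $|\cdot|_*$, uniformly in $\e,\mu,\sigma,g$. By Lemma \ref{lVisc} and \eqref{emb}, the map which sends $\tilde z$ to the solution of \eqref{lin}, \eqref{src} takes values of norm at most $C(\e+\mu)$ in $Z_\mu$, and its Lipschitz constant is at most $C\e/\sqrt\mu$. For $c$ small it is a contraction of the ball. Its fixed point satisfies $\|\tilde z\|_\mu\leq C(\e+\mu)$.

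It remains to divide \eqref{work} by $\e^2$. Clearly $E_0/\e^2=\|g\|_{L^2}^2+O(\e)$. Since $\dot G(T)=0$, the two integrals at time $T$ contribute
\[
\frac12\int_\Omega\Big(\zeta^2+\frac{w^2}h\Big)\dd x+\frac12\sum_jm_jQ_j^2=\E(T)+O(\e+\mu).
\]
The dissipation in $\mathcal E$ contributes at most $2\mu|z|_*^2$. The dissipation in $\mathcal I$ contributes exactly $\mu\sigma\e^{-1}\sum_j\alpha_j\int_0^T\dot G^2/G\dd t$. This proves \eqref{Wapp}.
\end{proof}

In the inviscid case we exchange the roles of $t$ and $x$, as is customary in the controllability theory of hyperbolic systems, see Li \cite{Li}.

\begin{proposition}\label{pSide}
Let $z^0$ be a solution of \eqref{L1}--\eqref{L2} on $\R\times\Omega$, with parameter $\sigma_0\geq0$, smooth up to the points $x_j$ and such that $\zeta^0=w^0$ for $x>x_N$. Assume either that $G$ and $z^0$ are $2\pi$-periodic in time, or that $\dot G$ and $w^0(\cdot,x_N^+)$ have compact support. Let $L>x_N$ and let $\sigma(\e)\to\sigma_0$ as $\e\to0$. Then, for small $\e$, the reduced system with $\mu=0$ and $\sigma=\sigma(\e)$ has a smooth solution on $\R\times(\Omega\cap[-L,L])$, periodic in the first case, such that
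\[
R_+(\cdot,x_N^+)=\e w^0(\cdot,x_N^+),\qquad R_-=0\quad(x>x_N).
\]
As $\e\to0$, it converges to $z^0$ uniformly, together with its time derivatives.
\end{proposition}

\begin{proof}
In terms of $r_\pm=R_\pm/\e$, equations \eqref{R1} read
\begin{equation}\label{side}
\partial_xr_\pm\pm\Big(1+\frac\e2(3r_\pm-r_\mp)\Big)^{-1}\partial_tr_\pm=0 .
\end{equation}
Moreover, $(w,B)$ is a smooth function of $(\e,r_+,r_-)$ which vanishes for $r_\pm=0$ and equals $(r_+-r_-,r_++r_-)$ for $\e=0$. For small $\e$ this relation can be inverted on any given bounded set.

The traces at $x_N^+$ are prescribed, and Proposition \ref{pHyp} gives the solution on $(x_N,L]$, where $r_-=0$. If the traces at $x_j^+$ are known, then \eqref{R2} gives those at $x_j^-$ explicitly:
\begin{equation}\label{cross}
w(x_j^-)=w(x_j^+)+\sigma\alpha_j\dot G,\qquad B(x_j^-)=B(x_j^+)+\frac{\rm d}{{\rm d}t}(m_jQ_j).
\end{equation}
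These formulas preserve convergence in all the spaces $H^k(\mathbb K)$. We can thus apply Proposition \ref{pHyp} on the interval to the left of $x_j$. After $N$ steps we reach $x=-L$.
\end{proof}

\section{The energy absorption problem}\label{s5}

\subsection{A parametric resonator and the proof of Theorem \ref{th1}}

The solid will consist of two mirror images of a chain of $K$ hulls, tuned to the frequencies of the wave and separated by a much wider hull. We modulate its clearance at twice these frequencies. The distances between the hulls are provided by the following lemma, proved in Appendix B.

\begin{lemma}\label{lLen}
Let $k>0$. For small $d>0$ there is $\ell=\ell(d)>0$, with $\ell=O(d)$ and $\ell/\pi$ irrational, such that
\[
\Big|\frac{\cos n\ell}{n\sin n\ell}-\frac k{dn^2}\Big|+\Big|\frac1{n\sin n\ell}-\frac k{dn^2}\Big|\leq Cd^{-1/4}\qquad(n\in\mathbb Z\setminus\{0\}),
\]
with $C$ independent of $n$ and $d$. For each fixed $n$, the left hand side tends to zero with $d$.
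\end{lemma}

Let $X$ be the space of real functions in $L^2(\R/2\pi\mathbb Z)$ with zero mean. We denote by $P_0$ the orthogonal projection onto $X$, and by $J\in\mathcal L(X)$ the operator which takes the primitive with zero mean.

\begin{proposition}\label{pPer}
Let $f=\sum_{l=1}^Kc_l\cos\theta_l$, where $\theta_l=n_lt+\phi_l$ and $0<n_1<\dots<n_K$ are integers, and let $s>0$. There is a symmetric design with $N=2K+1$, $x_N<s$, $G$ $\pi$-periodic and $\max G/\min G<1+s$, for which the limit system with $\sigma=0$ has a smooth $2\pi$-periodic solution satisfying
\begin{gather}
\zeta+w=2f(t-x)\quad(x<0),\qquad\zeta=w\quad(x>x_N),\label{rad}\\
\|Q_1-f\|_X+\|Q_N\|_X<s.\label{smallout}
\end{gather}
\end{proposition}

\begin{proof}
\emph{Step 1: the design.} Take $\alpha_j,k_j,\psi^l$ from Proposition \ref{pJac} and set $\nu_l=\mathsf A\psi^l\cdot\psi^l$. We use three parameters, which will be fixed in this order: $\beta\in(0,1)$ close to one, $d$ small and $\Lambda$ large. For $j\leq K$ let $\ell_j=x_{j+1}-x_j$ be given by Lemma \ref{lLen} with $k=k_j$. We set $\alpha_{K+1}=\Lambda$, complete the design by symmetry and define
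\[
\frac1{G(t)}=\frac1d+\Theta(t),\qquad\Theta=\sum_{l=1}^K\frac{2\beta}{n_l\nu_l}\sin2\theta_l .
\]
The requirements on $x_N$ and $G$ hold for small $d$.

\emph{Step 2: reduction to the fluxes.} Given smooth $Q_1,\dots,Q_N\in X$, there is a smooth solution of \eqref{L1}, \eqref{rad} with zero time mean and $w(\cdot,x_j)=Q_j$. It satisfies $\zeta(\cdot,0^-)=2f-Q_1$ and $\zeta(\cdot,x_N^+)=Q_N$. On $(x_j,x_{j+1})$ its Fourier coefficients are
\[
\hat w(n,x)=\frac{\hat Q_j(n)\sin n(x_{j+1}-x)+\hat Q_{j+1}(n)\sin n(x-x_j)}{\sin n\ell_j},\qquad\hat\zeta=\frac in\partial_x\hat w .
\]
They decay rapidly, since $1/|\sin n\ell_j|=O(|n|)$ by Lemma \ref{lLen}. Let $C_j,S_j\in\mathcal L(X)$ be the Fourier multipliers with symbols $\cos n\ell_j/(n\sin n\ell_j)$ and $1/(n\sin n\ell_j)$. Then
\[
J\zeta(x_j^+)=-C_jQ_j+S_jQ_{j+1},\qquad J\zeta(x_{j+1}^-)=-S_jQ_j+C_jQ_{j+1}.
\]
With the conventions $C_0=C_N=-J$ and $S_0=S_N=0$, equations \eqref{L2} become
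\begin{equation}\label{sys}
P_0(m_jQ_j)-(C_{j-1}+C_j)Q_j+S_{j-1}Q_{j-1}+S_jQ_{j+1}=\begin{cases}2Jf&(j=1),\\0&(2\leq j\leq N).\end{cases}
\end{equation}

\emph{Step 3: one half of the solid.} If we put $Q_{K+1}=0$, the first $K$ equations take the form $\mathcal L_dQ=2(Jf)e_1$ in $X^K$, with
\[
\mathcal L_d=d^{-1}\mathcal M+\mathcal B+\mathcal R_d,\qquad\mathcal BQ=P_0(\Theta\mathsf AQ)+(JQ_1)e_1 .
\]
Here $\mathcal M$ is the multiplier with symbol $\mathsf A-n^{-2}\mathsf K$. By Lemma \ref{lLen}, $\|\mathcal R_d\|\leq Cd^{-1/4}$, and $\mathcal R_d\to0$ on trigonometric polynomials. The operator $\mathcal M$ is self-adjoint, with kernel
\[
X_0=\Big\{\sum_{l=1}^K\psi^ly_l\ \Big|\ y_l\in Y_l\Big\},\qquad Y_l={\rm span}\{\cos\theta_l,\sin\theta_l\}.
\]
Since its symbol tends to $\mathsf A$ as $|n|\to\infty$, it is boundedly invertible on $X_0^\perp$.

We compute the compression $\mathcal B_0$ of $\mathcal B$ to $X_0$. The vectors $\psi^l$ are $\mathsf A$-orthogonal and have first component one. Hence, for $Q=\sum\psi^ly_l$ and $y\in Y_l$,
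\[
\langle\mathcal BQ,\psi^ly\rangle=\langle\nu_l\Theta y_l+Jy_l,\,y\rangle .
\]
Only the harmonic $2n_l$ of $\Theta$ contributes to this product. The operator induced on $Y_l$ is therefore
\[
\cos\theta_l\mapsto\frac{1+\beta}{n_l}\sin\theta_l,\qquad\sin\theta_l\mapsto\frac{\beta-1}{n_l}\cos\theta_l .
\]
Thus $\mathcal B_0$ is invertible. As $2Jf=\sum2c_ln_l^{-1}\sin\theta_l$, the compressed equation is solved by $y_l=2c_l(1+\beta)^{-1}\cos\theta_l$.

Decompose $\mathcal L_d$ into blocks along $X_0\oplus X_0^\perp$. For small $d$, the block on $X_0^\perp$ has an inverse of norm $O(d)$, and the off-diagonal blocks are $O(d^{-1/4})$. The Schur complement on $X_0$ is thus $\mathcal B_0+o(1)$. Consequently $\mathcal L_d$ is invertible, the component of the solution in $X_0^\perp$ is $O(d^{3/4})$, and
\begin{equation}\label{Q1}
Q_1\to\frac2{1+\beta}f\quad\text{in }X\qquad(d\to0).
\end{equation}
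We fix $\beta$ and then $d$ so that $\|Q_1-f\|_X<s/2$.

\emph{Step 4: the whole solid.} Divide the equation of index $K+1$ in \eqref{sys} by $\Lambda$. As $\Lambda\to\infty$, the operator of the system converges in $\mathcal L(X^N)$ to the one in which this equation is replaced by $P_0(Q_{K+1}/G)=0$. The limit operator is block triangular. Its diagonal blocks are the coercive operator $P_0G^{-1}$ and two copies of $\mathcal L_d$, so it is invertible. For large $\Lambda$ the system \eqref{sys} is thus uniquely solvable. As $\Lambda\to\infty$, $(Q_1,\dots,Q_K)$ tends to the solution from Step 3 and the other fluxes tend to zero. This gives \eqref{smallout}.

Finally, the operator in \eqref{sys} is the sum of a Fourier multiplier and of $P_0\Theta\,{\rm diag}(\alpha_j)$, with $\Theta$ smooth. Taking difference quotients in time and using its invertibility, we obtain by induction that $Q_j\in H^k$ for every $k$.
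\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
By approximation in $C^1$, we may assume that $f$ is a finite sum of sinusoids. We apply Proposition \ref{pPer} to $f(\cdot-L)$, with $s<\gamma$ and $s^2<\gamma\|f\|_X^2$. We then apply Proposition \ref{pSide}, with $\sigma=\sqrt\e$, and Proposition \ref{pRec}. For small $\e$ the hulls are narrow enough to have $\mathcal I\subset[0,\gamma]$, and the solution is $\gamma$-small by \eqref{vel}. Since $\e^{-1}R_+(\cdot,-L)\to f$ in $C^1$, the first two assertions hold.

By \eqref{local}, the energy collected in a period is the difference of the integrals of $q\Pi$ at the two ends of the domain. In the limit system the reflected wave is the difference between the incident wave and $Q_1$, and the transmitted wave is $Q_N$. Hence
\[
-\lim_{\e\to0}\frac1{\e^2}\int_0^{2\pi}u\dot H\dd t=\|f\|_X^2-\|f(\cdot-L)-Q_1\|_X^2-\|Q_N\|_X^2>(1-\gamma)\|f\|_X^2 .
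\]
On the other hand, $\e^{-2}\int_0^{2\pi}\mathcal P(R_+(t,-L))\dd t\to\|f\|_X^2$. The third assertion follows.
\end{proof}

\subsection{An adiabatic absorber and the proof of Theorem \ref{th2}}

Here the solid is a long comb, which is almost transparent in its upper position. Once the wave is inside, the comb is slowly lowered, which removes most of the energy. It is raised again after the remaining waves have left.

Let $s\in(0,\frac12)$, and let $\varrho$ be a smooth nondecreasing function equal to $1+s$ on $(-\infty,0]$ and to $s^{-2}$ on $[1,\infty)$. For $\tau\geq1$ we set
\[
t_1=2+2\tau,\qquad t_2=t_1+\tau,\qquad\rho(t)=\varrho\Big(\frac{t-t_1}\tau\Big),\qquad c_0=(1+s)^{-1/2}\in(\tfrac12,1).
\]
The homogenized comb is described by
\begin{equation}\label{hom}
\partial_t\bar\zeta+\partial_x\bar w=0,\qquad\partial_t(\rho\bar w)+\partial_x\bar\zeta=0\quad(x\in\R),\qquad(\bar\zeta,\bar w)(0)=(g,c_0g).
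\end{equation}
We need two lemmas, both proved in Appendix B. Constants denoted by $C_A$ depend only on $A$.

\begin{lemma}\label{lAd}
If $\tau$ is large enough, depending on $A$ and $\varrho$, then
\[
\int_\R(\bar\zeta^2+\rho\bar w^2)(t_2,x)\dd x\leq C_As\qquad(g\in\mathcal G_A).
\]
\end{lemma}

\begin{lemma}\label{lDec}
Let $G$ be constant, $a<x_1$ and $b>x_N$. Equations \eqref{L1}--\eqref{L2} on $(a,b)$, with the conditions $(\zeta+w)(a)=(\zeta-w)(b)=0$, define a contraction semigroup for the energy norm on the states $(\zeta,w,Q)\in L^2(a,b)^2\times\mathbb C^N$. It tends to zero as $t\to\infty$, uniformly on compact sets.
\end{lemma}

\begin{proposition}\label{pComb}
For every $A\geq1$ and $s\in(0,\frac12)$ there are $T>0$ and a symmetric design closed on $[0,T]$ such that, for $\sigma=0$ and every $g\in\mathcal G_A$, the solution in Proposition \ref{pLim} satisfies $\E(T)\leq C_As$.
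\end{proposition}

\begin{proof}
\emph{Step 1: lowering.} Fix $\tau$ as in Lemma \ref{lAd}. For $N$ to be chosen, set
\[
\ell=t_2/N,\qquad x_j=(j-1)\ell,\qquad\alpha_j=\ell,\qquad G=\frac1{\rho-1}\quad\text{on }[0,t_2].
\]
The solution of \eqref{hom} is bounded in $C^2$, uniformly in $g$. For $t\leq t_1$ it equals $(1,c_0)g(x-c_0t)$, so at time $t_1$ it is supported in $[\tau,t_1]$. Its speed of propagation is at most one. Hence it vanishes for $x>t_2$ when $t\leq t_2$, and for $x<0$ when $2\leq t\leq t_2$.

Let $b=\partial_t(\bar w/G)$, so that $\partial_t\bar w+\partial_x\bar\zeta=-b$. Define a corrector by
\[
\chi(t,x)=(x-x_j-\ell)\,b(t,x_j)\qquad(x_j<x<x_j+\ell),
\]
and by $\chi=0$ outside $[0,t_2]$. Since $[\chi]_j=-\ell b(t,x_j)$, the pair $z^a=(\bar\zeta+\chi,\bar w)$ satisfies \eqref{L2} exactly. Its residuals in \eqref{L1} are $\partial_t\chi$ and $\partial_x\chi-b$. On $\Omega\cap(0,t_2)$ both are $O(\ell)$, with constants independent of $g$ and $N$. Outside $[0,t_2]$ the residual vanishes unless $t<2$, in which case its $L^2$ norm is at most $sA$.

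At $t=0$ the difference between the solution $z$ and $z^a$ has energy at most $C_As^2$. Since $G$ is nonincreasing, the right hand side of \eqref{Edot} is nonpositive. The energy estimate therefore bounds the energy norm of $z-z^a$ at time $t_2$ by $C_As+O(\ell)$. Comparing a Riemann sum with its integral, we see that the energy of $z^a(t_2)$ is $\frac12\int(\bar\zeta^2+\rho\bar w^2)(t_2,x)\dd x+O(\ell)$. By Lemma \ref{lAd} we can thus fix $N$ so that $\E(t_2)\leq C_As$ for all $g\in\mathcal G_A$.

\emph{Step 2: waiting.} Let $\E_{\rm loc}$ be defined as $\E$, with the integral restricted to $(-1,t_2)$. No wave ever enters this interval, so that the boundary conditions of Lemma \ref{lDec} hold at its ends. We keep $G$ constant on an interval $[t_2,t_3]$, on which $\E$ is then constant. The states at time $t_2$ are bounded in the piecewise $C^1$ norm, hence they form a relatively compact set. We can therefore choose $t_3$, independent of $g$, such that $\E_{\rm loc}(t_3)\leq sG(t_2)/G(0)$.

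\emph{Step 3: raising.} Let $G$ increase smoothly to $G(0)$ on $[t_3,t_3+1]$ and remain constant up to $T=t_3+2$. By \eqref{Edot}, and since the boundary fluxes are outgoing, both $\dot\E$ and $\dot\E_{\rm loc}$ are at most $(\dot G/G)\E_{\rm loc}$ on $[t_3,T]$. Thus $\E_{\rm loc}/G\leq s/G(0)$ on this interval, and $\E(T)\leq\E(t_3)+s$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
Choose the design in Proposition \ref{pComb} so that $\E(T)\leq\gamma/(2A^2)\leq\frac\gamma2\|g\|_{L^2}^2$ on $\mathcal G_A$. Replacing $\sigma=0$ by $\sigma=\sqrt\e$ changes $\E(T)$ by $O(\sqrt\e)$, uniformly in $g$, according to Proposition \ref{pLim}. We apply Proposition \ref{pVisc} with this $\sigma$ and with viscosity $\e^{3/2}$. The right hand side of \eqref{Wapp} is $O(\e)$ and that of \eqref{vel} is $O(\e^{1/4})$. For small $\e$ we obtain $\gamma$-small cycles of efficiency larger than $1-\gamma$, in which neither the solid nor $H=\delta G$ depends on $g$. Remark \ref{dil}, with $\lambda=\mu\e^{-3/2}$, brings the viscosity to its prescribed value.
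\end{proof}

\subsection{Proof of Theorem \ref{th3}}

\begin{proof}[Proof of the first assertion]
We take $N=1$, $\alpha_1=2$ and $\sigma=1$. Let $V$ and $G-\kappa$ be smooth and compactly supported in $(0,T)$, with $1\leq G\leq\kappa$, and set
\[
f=\dot V+GV,\qquad y_-=\dot V-\dot G,\qquad y_+=GV-\dot G .
\]
Define
\begin{align*}
&\zeta=f(t-x)+y_-(t+x),\qquad w=f(t-x)-y_-(t+x)&&(x<0),\\
&\zeta=w=y_+(t-x)&&(x>0).
\end{align*}
Then $[w]_1=-2\dot G$, $m_1Q_1=2V$ and $[\zeta]_1=-2\dot V$. This is therefore a solution of the limit system, with initial profile $g(x)=f(-x)$ and with $\E(T)=\|y_-\|_{L^2}^2+\|y_+\|_{L^2}^2$.

The norms of $f$ and $y_\pm$ are continuous with respect to $(G,V)\in H^1\times H^1$. After enlarging the time interval and mollifying, we may thus use any Lipschitz path $(G,V)$ which starts and ends at $(\kappa,0)$ and satisfies $1\leq G\leq\kappa$. For small $s>0$ we choose the following one.
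\begin{itemize}
\item[(a)] With $V=G-\kappa$, let $G$ decrease linearly to $\kappa-s$ in unit time. Then $f$ and $y_\pm$ are $O(s)$.
\item[(b)] Still with $V=G-\kappa$, solve the logistic equation $\dot G=-G(\kappa-G)$ until $G=1$. Then $y_-=y_+=0$, so that nothing is reflected or transmitted. The incident wave $f=2\dot G$ is a portion of a depression of ${\rm sech}^2$ shape, with
\[
\int f^2\dd t=4\int_1^{\kappa-s}G(\kappa-G)\dd G=\frac23(\kappa-1)^2(\kappa+2)+O(s^2).
\]
\item[(c)] With $G=1$, solve $\dot V=-V$ until $V=-s$. Then $f=0$ and $\int(y_-^2+y_+^2)\dd t=(\kappa-1)^2-s^2$.
\item[(d)] Bring $V$ linearly to $0$ in unit time, and then $G$ linearly to $\kappa$ in time $1/s$. This adds $O(s)$ to the integrals of $f^2$ and $y_\pm^2$.
\end{itemize}
As $s\to0$, the quotient $\E(T)/\|g\|_{L^2}^2$ tends to $3/(2\kappa+4)$. We fix a smooth path for which it is smaller than $3/(2\kappa+4)+\gamma/2$.

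If $\mu>0$, we apply Proposition \ref{pVisc} with viscosity $\e^{3/2}$. The right hand sides of \eqref{Wapp} and \eqref{vel} are $O(\sqrt\e)$, and we conclude by Remark \ref{dil}.

If $\mu=0$, we apply Proposition \ref{pSide} with $L=3T$. By \eqref{cross}, the traces at $0^\pm$ are supported in $(0,T)$. The invariants $R_\pm$ are constant along the characteristics of \eqref{side}, whose speeds have absolute value in $[\frac12,2]$ for small $\e$. Hence the solution vanishes for $0\leq t\leq T$ and $|x|\geq2T$, and we extend it by zero to the whole line. For the same reason, at $t=0$ we have $R_-=0$ for $x<0$ and $R_\pm=0$ for $x>0$, so that \eqref{init} holds. We obtain a cycle, which is $\gamma$-small for small $\e$ by \eqref{vel}. By \eqref{work}, its efficiency tends to $1-\E(T)/\|g\|_{L^2}^2$ as $\e\to0$.
\end{proof}

\begin{proof}[Proof of the second assertion]
We may assume that $W\geq0$. Let $\mathcal I=[0,a]$, let the subscripts $-$ and $+$ denote the exterior traces at $0$ and at $a$, and let $\|\cdot\|$ be the norm of $L^2(0,T)$. We define the incoming and the outgoing waves by
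\[
f_\pm=\tfrac12(\Pi_\pm\mp q_\pm),\qquad y_\pm=\tfrac12(\Pi_\pm\pm q_\pm),
\]
so that $\mp q_\pm\Pi_\pm=f_\pm^2-y_\pm^2$. Set $Q=\frac12(q_-+q_+)$ and $\Phi=aQ/H$. Then $\Phi(0)=0$ and, by \eqref{A1}, $\dot\Phi=\Pi_--\Pi_+$. In particular $f_--f_+=Q+\frac12\dot\Phi$.

\emph{Step 1: a bound by the incoming waves.} Integrating \eqref{local} over $(0,T)\times\mathcal I$ gives
\begin{equation}\label{Wint}
W=\int_0^T(q_-\Pi_--q_+\Pi_+)\dd t-\frac12Q(T)\Phi(T).
\end{equation}
The integrand equals $Q\dot\Phi+\frac12(q_--q_+)(\Pi_-+\Pi_+)$, which is at most $Q\dot\Phi+\frac12(f_-+f_+)^2$. For $t>T$ we extend $H$ as a constant, and we extend $\Phi$ and $Q=H\Phi/a$ by solving $Q+\frac12\dot\Phi=0$. Then
\[
W\leq\frac12\|f_-+f_+\|^2+I,\qquad I=\int_0^\infty Q\dot\Phi\dd t .
\]
Let $H_*=\frac{2\kappa}{\kappa+1}\min H$, so that $|1-H_*/H|\leq\frac{\kappa-1}{\kappa+1}$. Since $\int_0^\infty\Phi\dot\Phi\dd t=0$, we have
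\[
I=\int_0^\infty\Big(1-\frac{H_*}H\Big)Q\dot\Phi\dd t\leq\frac{\kappa-1}{\kappa+1}\int_0^\infty\Big(Q^2+\frac{\dot\Phi^2}4\Big)\dd t=\frac{\kappa-1}{\kappa+1}\big(\|f_--f_+\|^2-I\big).
\]
Thus $I\leq\frac{\kappa-1}{2\kappa}\|f_--f_+\|^2$, and
\begin{equation}\label{Wf}
W\leq\Big(1-\frac1{2\kappa}\Big)\big(\|f_-\|+\|f_+\|\big)^2 .
\end{equation}

\emph{Step 2: estimate of the incoming waves.} On $\mathcal E$ set $\eta=h-1$, $v=q/h$ and $e=\frac12(\eta^2+hv^2)$. Besides $\partial_te+\partial_x(q\Pi)=0$, we have the conservation law
\[
\partial_t(\eta v)+\partial_xF=0,\qquad F=\tfrac12(\eta^2+v^2)+\eta v^2 .
\]
Since the solution is $\gamma$-small, $(1-\gamma)|\eta v|\leq e$ and $F_\pm=(1+O(\gamma))(f_\pm^2+y_\pm^2)$. We integrate the law for $e+(1-\gamma)\eta v$ over $x<0$, and the law for $e-(1-\gamma)\eta v$ over $x>a$. This gives
\[
\int_0^T\big((1-\gamma)F_-+q_-\Pi_-\big)\dd t\leq2E_0,\qquad\int_0^T\big((1-\gamma)F_+-q_+\Pi_+\big)\dd t\leq0 .
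\]
With $S=\|f_-\|^2+\|f_+\|^2+\|y_-\|^2+\|y_+\|^2$, it follows that
\[
\|f_-\|^2\leq E_0+C\gamma S,\qquad\|f_+\|^2\leq C\gamma S .
\]
From \eqref{Wint} and $W\geq0$ we get $S\leq2\|f_-\|^2+2\|f_+\|^2$. Hence $S\leq4E_0$ for small $\gamma$. Inserting these bounds in \eqref{Wf} ends the proof.
\end{proof}

\section{Appendix}

\subsection{Appendix A}

We prove here the linear estimate used in Section \ref{s4}.

\begin{proof}[Proof of Lemma \ref{lVisc}]
Let $\|\cdot\|$ be the norm of $L^2(\Omega)$. For $w,\varphi\in H^1(\R)$ set
\[
(w,\varphi)_t=\int w\varphi\dd x+\sum_jm_j(t)w(x_j)\varphi(x_j),\qquad\mathcal F(\varphi)=\int F\varphi\dd x+\sum_jF_j\varphi(x_j).
\]
The weak form of \eqref{lin} is
\[
\frac{\rm d}{{\rm d}t}(w,\varphi)_t+\int(\mu\partial_xw-\zeta)\partial_x\varphi\dd x=\mathcal F(\varphi)\quad(\varphi\in H^1(\R)),\qquad\zeta(t)=-\int_0^t\partial_xw\dd t' .
\]
We use the Galerkin method, with finite dimensional subspaces of $H^1(\R)$ containing $w_*$. The test functions $w$ and $\partial_tw$ give
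\begin{gather*}
\frac12\frac{\rm d}{{\rm d}t}\big((w,w)_t+\|\zeta\|^2\big)+\mu\|\partial_xw\|^2=\mathcal F(w)-\frac12\sum_j\dot m_jQ_j^2,\\
(\partial_tw,\partial_tw)_t+\frac{\rm d}{{\rm d}t}\Big(\frac\mu2\|\partial_xw\|^2-\int\zeta\,\partial_xw\dd x\Big)=\|\partial_xw\|^2+\mathcal F(\partial_tw)-\sum_j\dot m_jQ_j\dot Q_j .
\end{gather*}
Let $\Delta$ be the sum of the norms of the data. The first identity and Gronwall's lemma yield
\[
\|z\|_{L^\infty L^2}+\|Q\|_{L^\infty}+\sqrt\mu\,\|\partial_xw\|_{L^2L^2}\leq C\Delta .
\]
We multiply the second identity by $\mu$, integrate in time and use $\mu|\int\zeta\,\partial_xw\dd x|\leq\frac{\mu^2}4\|\partial_xw\|^2+\|\zeta\|^2$. This gives
\[
\sqrt\mu\,\big(\|\partial_tw\|_{L^2L^2}+\|\dot Q\|_{L^2}\big)+\mu\|\partial_xw\|_{L^\infty L^2}\leq C\Delta .
\]
Passing to the limit, we obtain a weak solution with the same bounds. It is unique by the first identity.

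Test functions supported in $\Omega$ show that $Y=\zeta-\mu\partial_xw$ satisfies $\partial_xY=F-\partial_tw$. General test functions then give the conditions at the points $x_j$. Since $\mu\partial_t\zeta+\zeta=Y$ and $\zeta(0)=0$, the function $\zeta$ is the time convolution of $Y$ with $\mu^{-1}e^{-t/\mu}$. By Young's inequality and the relation $\mu\partial_x^2w=\partial_x\zeta-\partial_xY$,
\[
\|\partial_x\zeta\|_{L^2L^2}+\sqrt\mu\,\|\partial_x\zeta\|_{L^\infty L^2}+\mu\|\partial_x^2w\|_{L^2L^2}\leq C\|\partial_xY\|_{L^2L^2}\leq C\mu^{-1/2}\Delta .
\]
Together with $\partial_t\zeta=-\partial_xw$, these estimates control all the terms of $\|z\|_\mu$.
\end{proof}

\subsection{Appendix B}

We now establish the three lemmas stated in Section \ref{s5}.

\begin{proof}[Proof of Lemma \ref{lLen}]
Let $b=\lceil d^{-1/4}\rceil$. Choose $y\in b^{-1}(\mathbb Z+\sqrt2)$ with $|y-\pi k/d|\leq1/b$, and set $\ell=\pi/y$. Then $\ell=O(d)$ and $|1/\ell-k/d|\leq d^{1/4}$. By parity we may assume $n>0$.

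If $n\ell\leq\pi/2$, both $\cos n\ell/(n\sin n\ell)$ and $1/(n\sin n\ell)$ differ from $1/(n^2\ell)$ by at most $C\ell$. The quantity to be estimated is then $O(d^{1/4})$, which proves in particular the last assertion.

If $n\ell>\pi/2$, let $j$ be the integer closest to $n/y$, so that $1\leq j\leq2n/y$. Since $|2j^2-m^2|\geq1$ for every integer $m$, we have ${\rm dist}(j\sqrt2,\mathbb Z)\geq1/(4j)$. Therefore
\[
|\sin n\ell|\geq\frac{2|n-jy|}y\geq\frac2{by}\,{\rm dist}(j\sqrt2,\mathbb Z)\geq\frac1{4bn}.
\]
Both fractions are thus bounded by $4b$, whereas $k/(dn^2)=O(d)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lAd}]
Let $\hat\zeta,\hat w$ be the Fourier transforms in $x$ of the solution of \eqref{hom}, at a frequency $\xi\neq0$. Set $a_\pm=\rho^{1/4}\hat\zeta\pm\rho^{3/4}\hat w$ and $\omega=\dot\rho/(4\rho)$. Then
\[
\dot a_\pm=\mp i\xi\rho^{-1/2}a_\pm+\omega a_\mp .
\]
The action $I=|a_+|^2+|a_-|^2=2\rho^{1/2}(|\hat\zeta|^2+\rho|\hat w|^2)$ and the product $Z=a_+\overline{a_-}$ satisfy
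\[
\dot I=4\omega\,{\rm Re}\,Z,\qquad{\rm Im}\,\dot Z=-2\xi\rho^{-1/2}\,{\rm Re}\,Z,\qquad|Z|\leq I/2 .
\]
Hence $I(t)\leq C_\varrho I(0)$, with $C_\varrho$ independent of $\tau$ and $\xi$. Since $\omega$ vanishes outside $(t_1,t_2)$, an integration by parts gives
\[
|I(t_2)-I(0)|=\frac2{|\xi|}\Big|\int_{t_1}^{t_2}\frac{\rm d}{{\rm d}t}\big(\omega\rho^{1/2}\big)\,{\rm Im}\,Z\dd t\Big|\leq\frac{C_\varrho}{|\xi|\tau}I(0).
\]
We use this bound for $|\xi|\geq\tau^{-1/2}$ and the previous one for $|\xi|<\tau^{-1/2}$. As $I(0)=4(1+s)^{1/2}|\hat g|^2$ is bounded by $C_A$ in $L^1\cap L^\infty$, we obtain
\[
\int_\R I(t_2)\dd\xi\leq C_A\big(1+C_\varrho\tau^{-1/2}\big).
\]
The conclusion follows from Plancherel's theorem, since $\rho(t_2)^{-1/2}=s$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lDec}]
Let $\mathcal A(\zeta,w,Q)=\big(-w',-\zeta',(-[\zeta]_j/m_j)_j\big)$. Its domain consists of the states with $\zeta$ piecewise $H^1$, $w\in H^1(a,b)$ and $w(x_j)=Q_j$, which satisfy the two boundary conditions. This operator is closed and densely defined. For the norm given by $\|z\|^2=\int_a^b(|\zeta|^2+|w|^2)\dd x+\sum_jm_j|Q_j|^2$ we have
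\[
{\rm Re}\,\langle\mathcal Az,z\rangle=-|w(a)|^2-|w(b)|^2 .
\]
Let ${\rm Re}\,\lambda\geq0$. The equation $(\lambda-\mathcal A)z=F$ is an ODE with explicit jump relations, which we integrate from $b$ to $a$. It has one free parameter, $w(b)=\zeta(b)$, on which the condition at $a$ imposes one affine equation. For $F=0$ the identity above forces this parameter to vanish. The affine equation is therefore uniquely solvable for every $F$, so that $\lambda$ lies in the resolvent set of $\mathcal A$. We conclude by the Lumer--Phillips theorem and Proposition \ref{pAB}.
\end{proof}

\end{document}
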